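# The Exact Modulus of Continuity of Information-Theoretic Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Theoretic Metric Learning (ITML) turns a prior metric and $m$ distance thresholds into a learned metric. Choi, Min and Lee showed that it is well posed, in the sense that the solution exists and is unique. We determine how far this can be strengthened to a stability estimate. Fix the constrained pairs and the slack parameter $\gamma$. If the prior and the thresholds move by $\varepsilon$ in Hilbert's projective metric, then the learned metric moves by at most
$$\frac{\varepsilon}{2}+2\operatorname{arsinh}\Big((1+\gamma m)\sinh\frac{\varepsilon}{4}\Big),$$
whatever the data and the dimension. For every even $m$ and all $\gamma,\varepsilon>0$, planar examples come arbitrarily close to this value. For even $m$, the worst-case Lipschitz constant is therefore exactly $1+\gamma m/2$. With similarity constraints only, the best constant depending on $\gamma m$ alone is exactly $\sqrt{1+\gamma m/2}$. For $m\ge3$, the worst-case sensitivity to the thresholds alone, or locally to $\log\gamma$, is within a factor $4$ of $(1+\gamma m/2)/\sqrt{1+\gamma}$.

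## 1 Introduction

A nearest neighbor classifier sees its data only through comparisons of distances. Metric learning tries to improve these comparisons by replacing the squared Euclidean length of a difference vector $v$ with $v^TAv$, where the positive definite matrix $A$ is fitted to labeled examples. Xing et al. [14] posed this task as a convex program, and Weinberger and Saul [13] gave a large-margin formulation.

ITML, due to Davis et al. [5], keeps $A$ close to a prior $A_0$ in the LogDet divergence
$$D_{ld}(A,A_0)=\operatorname{tr}(AA_0^{-1})-\log\det(AA_0^{-1})-n .$$
An instance consists of the prior, nonzero difference vectors $v_1,\dots,v_m\in\mathbb R^n$, labels $\delta_i=1$ (similar) or $\delta_i=-1$ (dissimilar), thresholds $b_i>0$, and a slack parameter $\gamma>0$. The learned metric solves
$$\begin{aligned}\min_{A\succ0,\ \xi>0}\quad & D_{ld}(A,A_0)+\gamma D_{ld}(\operatorname{diag}\xi,\operatorname{diag}b)\\ \text{subject to}\quad&\delta_i(v_i^TAv_i-\xi_i)\le0,\qquad i=1,\dots,m.\end{aligned}\tag{1}$$

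Choi, Min and Lee [4] studied the well-posedness of ITML, its duality, and the convergence of its Bregman iteration. Their well-posedness theorem [4, Theorem 2] gives existence and uniqueness. It does not address the third part of Hadamard's notion, which is the dependence of the solution on the input. This part matters in practice. The prior encodes the choice of units for the features, and the thresholds are usually estimated from a sample.

General perturbation theory [3] yields local estimates whose constants depend on the instance. Jin, Wang and Zhou [8] bound the effect of replacing a training example in Frobenius-regularized metric learning, and Yang et al. [15] study robustness to perturbations of the examples. Other work on ITML treats kernelization [7] and large-scale solvers [12]. We know of no earlier data-independent modulus of continuity for (1), and of no lower bound on one.

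In this article we find the optimal modulus. Changes are measured in Hilbert's projective metric, which records the largest change in a ratio of two squared distances. Put
$$\Gamma=\gamma m,\qquad \Lambda=1+\frac{\Gamma}{2},\qquad \omega_\Gamma(\varepsilon)=\frac\varepsilon2+2\operatorname{arsinh}\Big((1+\Gamma)\sinh\frac\varepsilon4\Big).\tag{2}$$
We assume $n\ge2$ and compare instances with the same vectors $v_i$ and the same labels. The results are as follows.

- A change of size $\varepsilon$ in $(A_0,b)$ changes the solution by at most $\omega_\Gamma(\varepsilon)\le\Lambda\varepsilon$ (Theorem 1). For even $m$, the function $\omega_\Gamma$ cannot be lowered at any $\varepsilon>0$. Without slack there is no data-independent modulus (Theorem 2).
- With fixed thresholds, $\Lambda$ is also a Lipschitz constant in the affine-invariant Riemannian distance. It is again optimal for even $m$ (Theorem 3).
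- With similarity constraints only, $\Lambda$ improves to $\sqrt\Lambda$ in Hilbert's metric, and to no smaller function of $\Gamma$ (Theorem 4).
- For $m\ge3$, the worst-case sensitivity to the thresholds alone, or locally to $\log\gamma$, has order $\Lambda/\sqrt{1+\gamma}$ (Theorem 5).

Hilbert's metric is a classical tool for positive maps [2] and for matrix scaling [6]. The standard arguments use the fact that an order-preserving homogeneous map is nonexpansive [10]. They do not apply here, since the solution map of ITML expands distances. Our proof combines an identity relating two solutions with an inequality of Karamata [9].

Section 2 reviews the two distances and Karamata's inequality. Section 3 contains the upper bounds and the extremal examples. Section 4 evaluates them numerically, and Section 5 concludes.

## 2 Distances between Metrics

For symmetric matrices, write $\langle X,Y\rangle=\operatorname{tr}XY$ and $\operatorname{osc}X=\lambda_{\max}(X)-\lambda_{\min}(X)$. The function $\operatorname{osc}$ is subadditive, and $\operatorname{osc}X\le\sqrt2\,\|X\|_F$.

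Let $A,A'\succ0$, and let $\alpha_1,\dots,\alpha_n$ be the eigenvalues of $A^{-1}A'$. Hilbert's projective metric and the Riemannian distance are
$$d_H(A,A')=\log\frac{\max_a\alpha_a}{\min_a\alpha_a},\qquad d_R(A,A')=\Big(\sum_a\log^2\alpha_a\Big)^{1/2}.$$
Equivalently,
$$d_H(A,A')=\max_{z,w\ne0}\Big(\log\frac{z^TA'z}{w^TA'w}-\log\frac{z^TAz}{w^TAw}\Big).\tag{3}$$
Thus a comparison of two squared distances under $A$ is guaranteed to survive the passage to $A'$ if their ratio exceeds $e^{d_H(A,A')}$, and no smaller margin suffices.

For a Lipschitz curve $A(s)\succ0$, put $X=A^{-1/2}\dot AA^{-1/2}$. Then
$$d_H(A(0),A(1))\le\int_0^1\operatorname{osc}X\,ds,\qquad d_R(A(0),A(1))\le\int_0^1\|X\|_F\,ds.\tag{4}$$
The first inequality follows by differentiating the logarithms in (3). The second holds because $d_R$ is the geodesic distance for this length [1, Chapter 6].

For two inputs $(A_0,b)$ and $(A_0',b')$, let $\kappa_-$ be the largest and $\kappa_+$ the smallest number such that
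$$\kappa_-A_0\preceq A_0'\preceq\kappa_+A_0,\qquad \kappa_-b_i\le b_i'\le\kappa_+b_i\quad(i=1,\dots,m).\tag{5}$$
Their *input distance* is $\varepsilon=\log(\kappa_+/\kappa_-)$. It is the Hilbert distance between $A_0\oplus\operatorname{diag}b$ and $A_0'\oplus\operatorname{diag}b'$.

We close the section with Karamata's inequality [9], including a proof for completeness.

**Lemma 1.** *Let $\beta,\eta$ be positive random variables on a finite probability space, with $\max\beta/\min\beta\le e^{4s}$ and $\max\eta/\min\eta\le e^{4t}$. Then*
$$\frac{\mathbb E[\beta\eta]}{\mathbb E[\beta]\,\mathbb E[\eta]}\le\frac{\cosh^2(s+t)}{\cosh^2(s-t)}.$$

*Proof.* Put $R=e^{4s}$ and $S=e^{4t}$. After scaling, $\beta=1+(R-1)f$ and $\eta=1+(S-1)g$ with $0\le f,g\le1$. Let $x=\mathbb Ef$ and $y=\mathbb Eg$. By symmetry we may assume $x\le y$. Since $\mathbb E[fg]\le x$,
$$\frac{\mathbb E[\beta\eta]}{\mathbb E[\beta]\,\mathbb E[\eta]}-1\le\frac{(R-1)(S-1)\,x(1-y)}{(1-x+Rx)(1-y+Sy)}.$$
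Replacing $y$ by $x$ does not decrease the right side. By Cauchy–Schwarz,
$$(1-x+Rx)(Sx+1-x)\ge x(1-x)(\sqrt R+\sqrt S)^2.$$
The ratio in the lemma is therefore at most
$$1+\frac{(R-1)(S-1)}{(\sqrt R+\sqrt S)^2}=\Big(\frac{1+\sqrt{RS}}{\sqrt R+\sqrt S}\Big)^2=\frac{\cosh^2(s+t)}{\cosh^2(s-t)}.\qquad\square$$

## 3 Stability Analysis of ITML

We first reduce the optimality conditions to one matrix equation, and use it to find the modulus of continuity. We then linearize the equation to treat the Riemannian distance and the restricted perturbations.

### 3.1 The optimality equation

Define
$$\rho_i(x)=\begin{cases}\max(1-x,0),&\delta_i=1,\\ \min(1-x,0),&\delta_i=-1.\end{cases}$$

**Lemma 2.** *Problem (1) has a unique solution. Its matrix part is the only $A\succ0$ satisfying*
$$A^{-1}=A_0^{-1}+\gamma\sum_{i=1}^m\rho_i\Big(\frac{b_i}{p_i}\Big)\frac{v_iv_i^T}{b_i},\qquad p_i=v_i^TAv_i.\tag{6}$$

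*Proof.* For fixed $A$, the unique optimal slack is $\xi_i=\max(b_i,p_i)$ if $\delta_i=1$, and $\xi_i=\min(b_i,p_i)$ if $\delta_i=-1$. The objective becomes $D_{ld}(A,A_0)+\gamma\sum_i\ell_i(p_i)$, where $\ell_i\ge0$ and $\ell_i'(p)=\rho_i(b_i/p)/b_i$. This derivative is continuous and nondecreasing, so $\ell_i$ is convex.

The function $D_{ld}(\cdot,A_0)$ is strictly convex and has compact sublevel sets in the positive definite cone. Hence the reduced objective has exactly one minimizer, which is its only stationary point. Equation (6) expresses stationarity. $\square$

We call constraint $i$ *active* if $\rho_i(b_i/p_i)\neq0$.

Equation (6) and all the distances of Section 2 are preserved by the change of basis $A\mapsto G^TAG$, $A_0\mapsto G^TA_0G$, $v_i\mapsto G^{-1}v_i$. Equation (6) is also preserved by $(v_i,b_i)\mapsto(cv_i,c^2b_i)$. So a linear transformation of the features amounts to a change of prior, and a change in the length of $v_i$ amounts to a change of threshold.

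Two instances may have different active constraints. The next lemma puts their equations in a common form.

**Lemma 3.** *Let $A,A'$ be the solutions for inputs $(A_0,b)$ and $(A_0',b')$, with the same $v_i,\delta_i,\gamma$. Let $p_i'=v_i^TA'v_i$. There are weights $w_i\in[0,\gamma]$ such that*
$$M=A^{-1}+\sum_iw_i\frac{v_iv_i^T}{p_i},\qquad M'=A'^{-1}+\sum_iw_i\frac{v_iv_i^T}{p_i'}$$
*satisfy $\kappa_-M'\preceq M\preceq\kappa_+M'$.*

*Proof.* For any $0<x\le x'$, some affine function $z\mapsto k-\theta z$ with $k\ge0$ and $0\le\theta\le1$ agrees with $\rho_i$ at both points. Unless $x<1<x'$, one of $(k,\theta)=(0,0)$ and $(k,\theta)=(1,1)$ works. If $x<1<x'$, take
$$\theta=\frac{1-x}{x'-x},\ \ k=\theta x'\quad(\delta_i=1),\qquad\quad\theta=\frac{x'-1}{x'-x},\ \ k=\theta x\quad(\delta_i=-1).$$
Choose such a pair $(k_i,\theta_i)$ for the two points $b_i/p_i$ and $b_i'/p_i'$, and set $w_i=\gamma\theta_i$. Then (6) gives
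$$M=A_0^{-1}+\gamma\sum_ik_i\frac{v_iv_i^T}{b_i},\qquad M'=A_0'^{-1}+\gamma\sum_ik_i\frac{v_iv_i^T}{b_i'}.$$
Now compare term by term using (5). $\square$

### 3.2 The upper bound

**Theorem 1.** *Let two instances have the same $v_i,\delta_i,\gamma$ and input distance $\varepsilon$. Then their solutions satisfy*
$$d_H(A,A')\le\omega_\Gamma(\varepsilon)\le\min\big\{\Lambda\varepsilon,\ \varepsilon+2\log(1+\Gamma)\big\}.$$

*Proof.* **Step I: reduction to scalars.** Choose a basis in which $A=I$ and $A'=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$. For each $i$, the numbers $c_{ia}=v_{ia}^2/p_i$ form a probability distribution on $\{1,\dots,n\}$. Write $\mathbb E_i$ for its expectation, so that $p_i'=p_i\,\mathbb E_i[\alpha]$. The matrices of Lemma 3 have diagonal entries
$$M_{aa}=1+\sum_iw_ic_{ia},\qquad M'_{aa}=\frac1{\alpha_a}+\sum_i\frac{w_ic_{ia}}{\mathbb E_i[\alpha]}.$$
Define
$$\eta_a=M_{aa}/M'_{aa}\in[\kappa_-,\kappa_+],\qquad\beta_a=\alpha_a/\eta_a.$$
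Put $t=\varepsilon/4$, and define $s\ge0$ by $\max\beta/\min\beta=e^{4s}$. Since $\alpha=\beta\eta$,
$$d_H(A,A')\le4s+4t.\tag{7}$$

**Step II: an identity.** The relation $M_{aa}=\eta_aM'_{aa}$ reads
$$1-\frac1{\beta_a}=\sum_iw_ic_{ia}\Big(\frac{\eta_a}{\mathbb E_i[\beta\eta]}-1\Big).$$
Multiplying by $\beta_a-1$ and summing over $a$ gives
$$\sum_a\Big(\beta_a+\frac1{\beta_a}-2\Big)=\sum_iw_i\Big(2-\mathbb E_i[\beta]-\frac{\mathbb E_i[\eta]}{\mathbb E_i[\beta\eta]}\Big).\tag{8}$$

**Step III: estimates of both sides.** By the arithmetic–geometric mean inequality and Lemma 1,
$$\mathbb E_i[\beta]+\frac{\mathbb E_i[\eta]}{\mathbb E_i[\beta\eta]}\ge2\sqrt{\frac{\mathbb E_i[\beta]\,\mathbb E_i[\eta]}{\mathbb E_i[\beta\eta]}}\ge\frac{2\cosh(s-t)}{\cosh(s+t)}.$$
Since $\sum_iw_i\le\Gamma$, identity (8) yields
$$\sum_a\Big(\beta_a+\frac1{\beta_a}-2\Big)\le\frac{4\Gamma\sinh s\,\sinh t}{\cosh(s+t)}.\tag{9}$$
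Every term on the left is nonnegative. If $s>0$, the largest and smallest $\beta_a$ occur at different indices, and together they contribute
$$\Big(\beta_{\max}+\frac1{\beta_{\min}}\Big)+\Big(\beta_{\min}+\frac1{\beta_{\max}}\Big)-4\ge2e^{2s}+2e^{-2s}-4=8\sinh^2s.$$
Consequently
$$2\sinh s\,\cosh(s+t)\le\Gamma\sinh t,\tag{10}$$
which also holds when $s=0$. The left side equals $\sinh(2s+t)-\sinh t$. Thus $2s+t\le\operatorname{arsinh}((1+\Gamma)\sinh t)$, and (7) gives $d_H(A,A')\le\omega_\Gamma(\varepsilon)$.

Finally, for $K\ge1$ and $t\ge 0$, both $\sinh(Kt)$ and $\sinh(t+\log K)$ are at least $K\sinh t$. Taking $K=1+\Gamma$ gives the two bounds on $\omega_\Gamma$. $\square$

**Remark 1.** The proof also controls the overall scale, which $d_H$ ignores. By (9) and (10), the left side of (9) is at most $2\Gamma^2\tanh^2t\le\Gamma^2\varepsilon^2/8$. Since $\log^2\beta\le\beta+\beta^{-1}-2$,
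$$\kappa_-e^{-\Gamma\varepsilon/\sqrt8}A\preceq A'\preceq\kappa_+e^{\Gamma\varepsilon/\sqrt8}A.$$

**Remark 2.** No such uniform estimate holds for small rotations of the $v_i$. Take $A_0=I$ and one similarity constraint with a unit vector $v$ and threshold $b<1$. By (6), $A=I-(1-p)vv^T$ with $p=(1+\gamma)b/(b+\gamma)$. For any two nonparallel unit vectors, (3) shows that the distance between the corresponding solutions tends to infinity as $b\to0$.

### 3.3 The extremal example

Let $m$ be even and $n=2$. Take $m/2$ dissimilarity constraints with $v_i=(1,1)^T$ and $m/2$ with $v_i=(1,-1)^T$. Then $\sum_iv_iv_i^T=mI$. For $\tau>t>0$, put $z=\sinh(\tau-t)/\sinh t$ and
$$\begin{aligned}A&=\operatorname{diag}(e^{-\tau},e^{\tau}),&\qquad A_0^{-1}&=A^{-1}+zI,\\ A'&=\operatorname{diag}(e^{\tau},e^{-\tau}),& A_0'^{-1}&=A'^{-1}+zI.\end{aligned}\tag{11}$$

**Lemma 4.** *We have $A_0^{-1}A_0'=\operatorname{diag}(e^{2t},e^{-2t})$ and $d_H(A,A')=4\tau$. If $4\tau<\omega_\Gamma(4t)$, there is a threshold $b$, common to all constraints, for which $A$ and $A'$ solve (1) with priors $A_0$ and $A_0'$ respectively.*

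*Proof.* The definition of $z$ is equivalent to $e^\tau+z=e^{2t}(e^{-\tau}+z)$, which gives $A_0^{-1}A_0'$. The value of $d_H(A,A')$ is immediate.

The condition $4\tau<\omega_\Gamma(4t)$ is equivalent to
$$2\sinh(\tau-t)\cosh\tau=\sinh(2\tau-t)-\sinh t<\Gamma\sinh t.$$
With $p=2\cosh\tau$, this says $z<\Gamma/p$. So there is a finite $b>p$ with $z=\Gamma(1/p-1/b)$. Under both $A$ and $A'$, every $v_i$ has squared length $p$. The last term of (6) is therefore $\Gamma(1/b-1/p)I=-zI$, and (6) holds for both instances. $\square$

**Theorem 2.** *Let $n\ge2$, let $m\ge2$ be even, and let $\gamma,\varepsilon>0$. Over all pairs of instances as in Theorem 1,*
$$\sup d_H(A,A')=\omega_\Gamma(\varepsilon).$$
*The supremum is unchanged if we require that $A_0=I$, that $A_0'$ is diagonal, and that all thresholds of both instances are equal. In particular, the optimal Lipschitz constant is $\Lambda$.*

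*For ITML without slack, that is, with $\xi=b$ imposed, the supremum over feasible instances is infinite for every $\varepsilon>0$, already when $n=m=2$.*

*Proof.* Put $t=\varepsilon/4$. The instances of Lemma 4 have input distance $\varepsilon$, and they realize every value of $d_H(A,A')$ in the interval $(\varepsilon,\omega_\Gamma(\varepsilon))$. For $n>2$, append an identity block to the matrices and zeros to the vectors. A diagonal change of basis makes $A_0=I$. Theorem 1 gives the matching upper bound. The Lipschitz constant is optimal because $\omega_\Gamma'(0)=\Lambda$.

Without slack, use (11) with any $\tau>t$ and $b=2\cosh\tau$. All constraints hold with equality, and
$$A^{-1}=A_0^{-1}-\frac zm\sum_iv_iv_i^T,\qquad z>0.$$
The same is true for $A'$ and $A_0'$. These are the KKT conditions, which suffice for optimality by convexity. Now let $\tau\to\infty$. $\square$

For odd $m\ge3$, adding one inactive constraint shows that the supremum lies between $\omega_{\gamma(m-1)}(\varepsilon)$ and $\omega_{\gamma m}(\varepsilon)$.

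### 3.4 Linearization and the Riemannian distance

Fix an instance, and choose a basis in which its solution is $I$. From now on, sums over $i$ run over the active constraints. Put
$$B=A_0^{-1},\qquad P_i=\frac{v_iv_i^T}{p_i},\qquad r_i=\frac{p_i}{b_i},\qquad H(X)=X+\gamma\sum_i\langle P_i,X\rangle P_i.$$
Each $P_i$ is an orthogonal projector of rank one. The operator $H$ is invertible, and $H^{-1}$ does not increase the Frobenius norm. Equation (6) becomes
$$B+\gamma\sum_i(r_i-1)P_i=I.\tag{12}$$

**Lemma 5.** *Let $(A_0(s),b(s),\gamma(s))$, $0\le s\le1$, be a smooth curve. Then the solution $A(s)$ is Lipschitz. For almost every $s$, in a fixed basis where $A(s)=I$, its derivative $X$ satisfies*
$$H(X)=B^{1/2}EB^{1/2}+\gamma\sum_ir_iy_iP_i+\frac{\dot\gamma}{\gamma}(B-I),\tag{13}$$
*where $E=A_0^{-1/2}\dot A_0A_0^{-1/2}$ and $y_i=\dot b_i/b_i$. At an instance with $p_i\ne b_i$ for all $i$, the solution is a smooth function of $(A_0,b,\gamma)$, and (13) holds in every direction.*

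*Proof.* Let $\Phi_s(A)$ be the right side of (6). We have $-1/p\le\ell_i'(p)\le1/b_i$ and $v_iv_i^T/p_i\preceq A^{-1}$. Hence the solution satisfies
$$(1+\Gamma)^{-1}A_0^{-1}\preceq A^{-1}\preceq A_0^{-1}+\gamma\sum_{j=1}^mv_jv_j^T/b_j.$$
So $A(s)$ stays in a compact subset of the positive definite cone.

Write $A=A(s)$, $A'=A(s')$ and $\Delta=A-A'$. The map $\Phi_s$ is the gradient of a convex function, so it is monotone. Therefore
$$\frac{\|\Delta\|_F^2}{\|A\|\,\|A'\|}\le\langle\Delta,A'^{-1}-A^{-1}\rangle\le\langle\Delta,\Phi_{s'}(A')-\Phi_s(A')\rangle\le C|s-s'|\,\|\Delta\|_F,$$
where $C$ depends only on the curve. This proves the Lipschitz property.

For almost every $s$, the matrix $A(s)$ and all the functions $\rho_i(b_i/p_i)$ are differentiable. Each of these functions is everywhere nonnegative or everywhere nonpositive, so its derivative is zero where it vanishes. Inactive constraints thus contribute nothing to the derivative of (6), which is
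$$-X=\dot B+\dot\gamma\sum_i(r_i-1)P_i-\gamma\sum_ir_iy_iP_i+\gamma\sum_i\langle P_i,X\rangle P_i.$$
Using $\dot B=-B^{1/2}EB^{1/2}$ and (12), we obtain (13). The last assertion follows from the implicit function theorem, since $H$ is invertible. $\square$

We use Lemma 5 in two ways.

*For upper bounds*, join two inputs by the curve
$$A_0(s)=A_0^{1/2}\big(A_0^{-1/2}A_0'A_0^{-1/2}\big)^sA_0^{1/2},\qquad b_i(s)=b_i^{1-s}(b_i')^s.$$
Along it, $\|E\|_F=d_R(A_0,A_0')$, and the eigenvalues of $E$ and the numbers $y_i$ all lie in one interval of length $\varepsilon$. By (4), it suffices to bound $X$.

*For lower bounds*, choose unit vectors $v_i$ and numbers $r_i>0$ with $\delta_i(r_i-1)>0$, such that the matrix $B$ defined by (12) is positive definite. The instance with $A_0=B^{-1}$ and $b_i=1/r_i$ has solution $I$, and all its constraints are active. Perturb it to $A_0^{1/2}e^{sE}A_0^{1/2}$ and $b_ie^{sy_i}$. The input distance is $|s|$ times the length of the smallest interval containing the eigenvalues of $E$ and the $y_i$. The Hilbert distance between the solutions is $|s|\operatorname{osc}X+o(s)$.

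The next proof uses the Wigner–Yanase concavity theorem, a special case of Lieb's theorem [11]. It states that, for every symmetric $Y$, the function $F_Y(N)=\operatorname{tr}(N^{1/2}YN^{1/2}Y)$ is concave on positive semidefinite matrices. Being homogeneous of degree one, $F_Y$ is also superadditive.

**Theorem 3.** *If two instances differ only in their priors, then*
$$d_R(A,A')\le\Lambda\,d_R(A_0,A_0').$$
*For every $n\ge2$, even $m\ge 2$ and $\gamma>0$, the constant is optimal.*

*Proof.* By (12), the matrix $M=I+\gamma\sum_iP_i$ equals $B+\gamma\sum_ir_iP_i$. So $B\preceq M$, and $C=M^{-1/2}B^{1/2}$ has operator norm at most one. With $Y=CEC^T$, we have $\|Y\|_F\le\|E\|_F$, and (13) reads $H(X)=M^{1/2}YM^{1/2}$.

Consider the self-adjoint operator $K(Z)=M^{1/2}ZM^{1/2}-H(Z)$ on symmetric matrices. Superadditivity gives
$$\langle Z,K(Z)\rangle=F_Z(M)-F_Z(I)-\sum_iF_Z(\gamma P_i)\ge0.$$
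The arithmetic–geometric mean inequality in an eigenbasis of $M$ gives $F_Z(M)\le\operatorname{tr}(MZ^2)$. Writing $P_i=u_iu_i^T$, we get
$$\langle Z,K(Z)\rangle\le\gamma\sum_i\big(u_i^TZ^2u_i-(u_i^TZu_i)^2\big)\le\frac\Gamma2\|Z\|_F^2.$$
For the last step, take an orthonormal basis beginning with $u_i$. The $i$th summand is the sum of the squared off-diagonal entries in the first row of $Z$, which is at most $\|Z\|_F^2/2$.

Hence $\|K\|\le\Gamma/2$. Since $X=Y+H^{-1}K(Y)$, we obtain $\|X\|_F\le\Lambda\|E\|_F$, and (4) gives the bound.

In Lemma 4, $d_R(A,A')/d_R(A_0,A_0')=\tau/t$. This ratio can be made arbitrarily close to $\Lambda$ by taking $t$ small. $\square$

### 3.5 Similarity constraints only

The example (11) uses dissimilarity constraints. Without them, the Lipschitz constant drops to its square root. Let $L_{\rm sim}(n,m,\gamma)$ be the supremum of $d_H(A,A')/\varepsilon$ over pairs as in Theorem 1 with $\varepsilon>0$ and all $\delta_i=1$.

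**Theorem 4.** *We have $L_{\rm sim}\le\sqrt\Lambda$. If $m$ is even, then*
$$L_{\rm sim}\ge1+\frac{\sqrt\Lambda-1}{2}\quad(n\ge2),\qquad\quad L_{\rm sim}\ge1+\frac{\sqrt\Lambda-1}{1+\gamma}\quad(n\ge m\ge4).$$
*Consequently, for every $\Gamma>0$, the supremum of $L_{\rm sim}(n,m,\gamma)$ subject to $\gamma m=\Gamma$ is exactly $\sqrt{1+\Gamma/2}$.*

*Proof.* **Step I: the upper bound.** Every active constraint has $r_i>1$. By (12), the matrix
$$Y=B^{1/2}EB^{1/2}+\gamma\sum_i(r_i-1)y_iP_i$$
has its eigenvalues in the interval of length $\varepsilon$ that contains the $y_i$ and the eigenvalues of $E$. Equation (13) becomes
$$X-Y=\gamma\sum_i\big(y_i-\langle P_i,X\rangle\big)P_i.\tag{14}$$
This equation is linear, and it is unchanged if we subtract $cI$ from $X$ and $Y$ and $c$ from every $y_i$. After centering and dividing by $\varepsilon/2$, we may assume $\|Y\|\le1$ and $|y_i|\le1$. We must show that $\operatorname{osc}X\le2\sqrt\Lambda$.

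Let $\psi(x)=x+\operatorname{sign}x$ for $|x|>1$, and $\psi(x)=0$ otherwise. Then $\Psi=\psi(X)$ satisfies $\|\Psi-X\|\le1$. Take the inner product of (14) with $\Psi$. In an eigenbasis of $X$, with eigenvalues $x_a$, the left side gives
$$\sum_a\psi(x_a)(x_a-Y_{aa})\ge\sum_a\max(x_a^2-1,0).$$
On the right side, put $z_i=\langle P_i,\Psi\rangle$. Since $|z_i-\langle P_i,X\rangle|\le1$,
$$z_i\big(y_i-\langle P_i,X\rangle\big)\le2|z_i|-z_i^2\le1.$$
Hence $\sum_a\max(x_a^2-1,0)\le\Gamma$. It follows that $x_{\max}^2+x_{\min}^2\le2+\Gamma=2\Lambda$, and so $\operatorname{osc}X\le2\sqrt\Lambda$.

**Step II: a planar example.** In both examples we let all $r_i$ decrease to $1$. Then $B\to I$, and the derivative tends to the solution of (14) with $Y=E$. Put
$$S=\sqrt\Lambda,\qquad g=\Gamma/2=S^2-1,\qquad\sigma=\frac1{1+S}.$$
Then $g\sigma=S-1$ and $1+g\sigma^2=2(1-\sigma)$. Any additional coordinates are left unperturbed.

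Take $m/2$ copies of each of the vectors
$$u_\pm=\Big(\sqrt{(1\pm\sigma)/2},\ \sqrt{(1\mp\sigma)/2}\Big)^T,$$
with $y_i=\pm1$ accordingly, and let $E=\operatorname{diag}(1,-1)$. Then $P_+-P_-=\sigma E$ and $\langle P_\pm,E\rangle=\pm\sigma$. Equation (14) gives
$$X=\frac{1+g\sigma}{1+g\sigma^2}E=\frac{1+S}{2}E.$$
The input interval is $[-1,1]$, so $L_{\rm sim}\ge(1+S)/2$.

**Step III: an example in dimension $m$.** Let $h=m/2\ge2$. Let $f_1,\dots,f_h\in\mathbb R^{h-1}$ be the unit vertices of a regular simplex, so that $\sum_jf_j=0$ and $\sum_jf_jf_j^T=\frac h{h-1}I$.

In the first summand of $\mathbb R^h\oplus\mathbb R^h$, use the vectors $(\sqrt\sigma,\sqrt{1-\sigma}\,f_j)$, with $y_j=1$ and $E=\operatorname{diag}(1,-I_{h-1})$. In the second summand, use the same vectors with the signs of $y_j$ and $E$ reversed. Substitution shows that (14) is solved by $X=X_1\oplus(-X_1)$, where
$$X_1=\operatorname{diag}\Big(1+g\sigma q,\ \Big(-1+\frac{g(1-\sigma)q}{h-1}\Big)I_{h-1}\Big)$$
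and
$$q=\frac{2(1-\sigma)}{1+g\sigma^2+g(1-\sigma)^2/(h-1)}=\Big(1+\frac{S(S-1)}{m-2}\Big)^{-1}.$$
Since $S(S-1)\le\gamma m/2\le\gamma(m-2)$, we have $q\ge1/(1+\gamma)$. The input interval is again $[-1,1]$, so
$$L_{\rm sim}\ge1+g\sigma q\ge1+\frac{S-1}{1+\gamma}.$$
Letting $n=m\to\infty$ with $\gamma=\Gamma/m$ proves the last assertion. $\square$

### 3.6 The thresholds and the slack parameter

We now allow both labels and keep the prior fixed. This is the situation of parameter tuning, as in the experiments of [4], which vary $\gamma$. Put
$$T=\frac{\Lambda}{\sqrt{1+\gamma}}.$$

**Lemma 6.** *In the notation of Section 3.4, the following hold.*

*(a) If $H(Z)=\gamma\sum_iq_iP_i$, then $\operatorname{osc}Z\le\sqrt{\gamma/2}\,\|q\|_2$.*

*(b) If $H(Z)=\gamma\sum_ir_iy_iP_i$, and $0$ and all the $y_i$ lie in an interval of length $1$, then $\operatorname{osc}Z\le\frac52T$.*

*Proof.* (a) With $z_i=\langle P_i,Z\rangle$, taking the inner product with $Z$ gives
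$$\|Z\|_F^2=\gamma\sum_iz_i(q_i-z_i)\le\frac\gamma4\|q\|_2^2.$$
Now use $\operatorname{osc}Z\le\sqrt2\|Z\|_F$.

(b) Deleting the inactive constraints does not change the solution. By Lemma 5, $Z$ is then the derivative of the solution along $b_ie^{sy_i}$. Theorem 1 gives $\operatorname{osc}Z\le\Lambda$, which is at most $2T$ when $\gamma\le3$.

Suppose $\gamma\ge3$. By (12), the matrix $\gamma\sum_i(r_i-1)P_i$ has rank at most $m$ and all eigenvalues less than $1$. Its trace is at most $m$, so $\sum_ir_i\le m(1+\gamma)/\gamma$. Part (a) and $m\le2\Lambda/\gamma$ give
$$\operatorname{osc}Z\le\frac{m(1+\gamma)}{\sqrt{2\gamma}}\le\sqrt2\Big(\frac{1+\gamma}{\gamma}\Big)^{3/2}T\le\frac52T.\qquad\square$$

For fixed $n,m,\gamma$, let $L_{\rm thr}$ be the supremum of $d_H(A,A')/\varepsilon$ over pairs of distinct instances that differ only in their thresholds. Writing $A_\gamma$ for the solution as a function of $\gamma$, let $L_{\rm slack}$ be the supremum over instances of
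$$\limsup_{\gamma'\to\gamma}\frac{d_H(A_\gamma,A_{\gamma'})}{|\log(\gamma'/\gamma)|}.$$

**Theorem 5.** *For $n\ge2$, $m\ge3$ and $\gamma>0$, both $L_{\rm thr}$ and $L_{\rm slack}$ lie in $[T/4,\,4T]$. The lower bound on $L_{\rm thr}$ holds even if only one threshold is changed.*

*Proof.* **Step I: upper bounds.** Lemma 6(b) and (4) give $L_{\rm thr}\le\frac52T$. If only $\gamma$ varies, with $\dot\gamma/\gamma=1$, then (12) and (13) give
$$H(X)=-\gamma\sum_ir_iP_i+\gamma\sum_iP_i.$$
By Lemma 6, $\operatorname{osc}X\le\frac52T+\sqrt{\Gamma/2}$. Both $\Gamma/2$ and $1+\gamma$ are at most $\Lambda$, so $\sqrt{\Gamma/2}\le T$. Integrating, and using the continuity of $T$ in $\gamma$, we get $L_{\rm slack}\le\frac72T$.

**Step II: the example.** It suffices to treat $n=2$. Let $h=\lfloor(m-1)/2\rfloor\ge1$ and $g=\gamma h$. Take $h$ dissimilarity constraints along each coordinate axis, all with $r_i=r_0\in(0,1)$. Add one similarity constraint with ratio $r>1$ and projector $P$, chosen so that
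$$P_{12}=\sigma=\frac1{2\sqrt{1+\gamma}}.$$
If $m$ is even, add a strictly satisfied constraint. By (12),
$$B=\big(1+g(1-r_0)\big)I-\gamma(r-1)P.$$
Keeping $B\succ0$, we may let $r_0\to0$ and $\gamma r\to1+g+\gamma$. Note that $1+g+\gamma\ge\Lambda$.

The operator $H$ does not depend on $r_0$ or $r$. It has the form $H(X)=H_0(X)+\gamma\langle P,X\rangle P$, where $H_0$ multiplies diagonal entries by $1+g$ and fixes off-diagonal entries. Put $Z=H^{-1}(P)$. Then $Z=H_0^{-1}(P)/(1+\gamma\langle P,H_0^{-1}(P)\rangle)$, and since $g\ge\gamma$,
$$\operatorname{osc}Z\ge2Z_{12}=\frac{2\sigma}{1+\gamma(1-2\sigma^2)/(1+g)+2\gamma\sigma^2}\ge\frac{2}{5\sqrt{1+\gamma}}.$$

Varying only the similarity threshold, at unit logarithmic speed, gives $X=\gamma rZ$. Hence $L_{\rm thr}\ge\frac25T$.

Varying only $\gamma$ gives $H(X)=B-I$, which tends to $gI-(1+g)P$. Since $H(I)=(1+g)I+\gamma P$,
$$X\to\frac g{1+g}I-\Big(1+g+\gamma-\frac\gamma{1+g}\Big)Z.$$
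We have $(1+g)(1+g+\gamma)\ge(1+\gamma)^2\ge4\gamma$, so the expression in parentheses is at least $\frac34(1+g+\gamma)\ge\frac34\Lambda$. Hence $L_{\rm slack}\ge\frac3{10}T$. $\square$

## 4 Numerical Examples

The values in this section come from the closed formulas above.

### 4.1 A rational example in the plane

Take $\gamma=1$ and $m=200$ in the configuration of Section 3.3, with all thresholds equal to $12$. Substitution in (6) verifies the two solutions in Table 1.

| Inverse prior $A_0^{-1}$ | Learned metric $A$ |
|---|---|
| $\operatorname{diag}(51,\ 50.5)$ | $\operatorname{diag}(1,\ 2)$ |
| $\operatorname{diag}(50.5,\ 51)$ | $\operatorname{diag}(2,\ 1)$ |

*Table 1: Two priors whose entries differ by less than one percent, and their ITML solutions.*

For a query at the origin, the first metric prefers the neighbor $(1,0)$ to $(0,1)$ by a factor of two in squared distance. The second has the opposite preference by the same factor.

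### 4.2 Dependence on the slack parameter

The face identification experiment of [4] uses $200$ constraints and reports results for $\gamma=0.01$ and $\gamma=10$. Table 2 gives the worst case for that number of constraints when the input changes by a factor of at most $1.01$ in either direction, so that $\varepsilon=2\log1.01$.

| $\gamma$ | $0.01$ | $0.1$ | $1$ | $10$ |
|---|---|---|---|---|
| Lipschitz constant $\Lambda$ | $2$ | $11$ | $101$ | $1001$ |
| Distortion $e^{\omega_\Gamma(\varepsilon)}$ | $1.04$ | $1.24$ | $5.89$ | $402$ |

*Table 2: Worst-case sensitivity for $m=200$. Distortions are rounded to three digits.*

These are suprema over all data, and a given data set may be much better conditioned. For example, when only the prior varies, (13) gives $\|X\|_F\le\lambda_{\max}(A_0^{-1}A)\|E\|_F$. Large Riemannian sensitivity to the prior therefore requires a learned metric that is much larger than the prior in some direction.

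## 5 Conclusion

The well-posedness of ITML extends to a stability estimate in the prior and the thresholds that is uniform over all data and all dimensions. For an even number of constraints, the best such estimate in Hilbert's metric is exactly $\omega_{\gamma m}$, with Lipschitz constant $1+\gamma m/2$. A data-independent guarantee thus stays bounded as constraints are added precisely when $\gamma m$ stays bounded. The linear growth in $\gamma m$ requires dissimilarity constraints, since without them the optimal function of $\gamma m$ is $\sqrt{1+\gamma m/2}$. We have not determined the exact modulus for odd $m$ or the exact constants in Theorem 5.
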